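\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Exact Reachable Sets of Random ReLU Neural Networks:\\ The Output Dimension Determines the Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact reachability methods for ReLU neural networks produce one polyhedron for each activation region. Xiang, Tran and Johnson, who introduced the layer-by-layer method and tested it on a random network, asked how few polyhedra can be used instead. This paper studies the question for Gaussian networks with $d$ inputs, $m$ outputs, fixed depth and width $n\to\infty$. Up to logarithmic factors, the reachable set of every hidden layer needs $n^d$ polyhedra, however they are merged. The output reachable set is far simpler: its smallest exact description as a union of polyhedra has $n^{\min(d,m-1)}$ linear inequalities. An algorithm is given which, with high probability, finds such a description in about that many passes through the network. For example, a planar reachable set is obtained exactly, with all its holes and non-convex parts, in about $n$ passes for every fixed number of inputs. In the worst case such a set needs $\Omega(n^d)$ polyhedra.
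\end{abstract}

\section{Introduction}
The output reachable set of a neural network settles every safety specification on its outputs at once. Xiang, Tran and Johnson \cite{xtj} showed that, for ReLU activations and polyhedral inputs, this set is a union of polyhedra which can be computed one layer at a time. Their example, a random network with three inputs and two outputs, gave a planar set made of 1250 polyhedra. They identified the use of as few polyhedra as possible for the hidden layers as the key to scalability. Later methods, based on star sets \cite{star}, path enumeration \cite{bak} and polyhedral marching \cite{rpm}, handle each polyhedron much faster. To obtain the exact set, they still visit every activation region.

For arbitrary networks of width $n$ with $d$ inputs, a cost of this kind is unavoidable. Under the Exponential Time Hypothesis, even the maximum of one output needs time $n^{\Omega(d)}$ \cite{froese}. When $d$ grows, hardness also survives small parameter noise \cite{solt}. For random networks, Hanin and Rolnick \cite{hr} bounded the expected number of activation regions in a cube by $O(n^d)$ at fixed depth, and \"Ozkan and Hirsch \cite{oh} found the asymptotic area of the region boundaries. These results describe the partition of the input space. To our knowledge, no better bound than the region count was known for the reachable set of a random network with several outputs.

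The main contribution of this work is to determine the size of the reachable sets themselves. For a Gaussian network with $m$ outputs, the following statements hold with probability tending to one, up to powers of $\log n$.
\begin{itemize}
\item \emph{Hidden layers.} Each hidden reachable set needs $n^d$ polyhedra (Theorem~\ref{thm:hidden}). Thus no merging rule can improve the exponent of the layer-by-layer method.
\item \emph{Output layer.} The smallest exact description of the output reachable set has $n^{\min(d,m-1)}$ inequalities (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \emph{Computation.} Such a description is found in $n^{\min(d,m-1)}$ passes through the network (Theorem~\ref{thm:upper}). For $m=1$, this gives the exact output range in polylogarithmically many passes.
\end{itemize}

The proof holds $m-1$ outputs fixed. In suitable local coordinates the last output then ranges over an interval, and only the endpoints of that interval matter. The key estimate is that few small cubes come close to attaining an endpoint. Indeed, the neurons that are barely inactive on a cube add up to a cone-shaped function with its tip there. Subtracting this cone hardly changes the law of the output weights, but it moves the maximum next to that cube if the cube was nearly optimal. The maximum can be next to only a few cubes at once.

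Related savings from randomness are known for shadows of convex polytopes \cite{st}, Pareto sets of binary programs \cite{mo} and silhouettes of surfaces in $\R^3$ \cite{gl}. Our key estimate is an isolation argument in the spirit of \cite{mvv}. Bounding the cost of a search by the expected number of near-optimal points was used for Brownian motion in \cite{gvm}. Subdividing according to the singular values of a Jacobian is familiar from quantitative Sard theory \cite{yomdin}.

Section 2 gives the model and the problems, and Section 3 treats hidden layers. The main results on output reachable sets and verification are in Section 4. Section 5 gives a worst-case example, and Section 6 concludes.

\emph{Notations:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Gradients are row vectors. The width $n$ is always sufficiently large, and constants depend only on the fixed parameters $d,m,L,M$ below. We write $a\lesssim b$ if $a\le(\log n)^{O(1)}b$. A quantity is \emph{negligible} if it is smaller than every power of $1/n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Dyadic cubes are closed subcubes of $[0,1]^d$, dyadic scales are powers of $1/2$, and $\rho_0$ is the dyadic scale in $[1/n,2/n)$.

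\section{Preliminaries and Problem Formulation}
\subsection{Random Neural Networks with ReLU Activations}
Fix integers $d,m,L\ge1$ and a number $M\ge0$. The input set is $\X=[0,1]^d$; unions of polytopes are treated in Corollary~\ref{cor:ver}. Put $\phi^{[0]}(x)=(x,1)$, and for $1\le\ell\le L$ and $1\le i\le n$ define
\[
\zeta_i^{[\ell]}=g_i^{[\ell]}\cdot\phi^{[\ell-1]},\qquad
h^{[\ell]}=\sqrt{2/n}\,\mathrm{ReLU}(\zeta^{[\ell]}),\qquad
\phi^{[\ell]}=(h^{[\ell]},\beta_\ell).
\]
The vector $g_i^{[\ell]}$ holds the weights and the bias of one neuron. The bias scales $\beta_\ell\in[0,1]$ may depend on $n$. The network is $F=Vh^{[L]}$ with $V\in\R^{m\times n}$. An output bias only translates the reachable set and is omitted.

\begin{definition}
The network is \emph{Gaussian} if, given the earlier layers, the vectors $g_i^{[\ell]}$ of each layer are independent Gaussian vectors with identity covariance and means of norm at most $M$, and the same holds for the rows of $V$ given the hidden layers.
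\end{definition}

The choice $M=0$, $\beta_\ell=1$ is the usual He scaling. The choice $M=0$, $\beta_\ell=(2/n)^{\ell/2}$ is a rescaling of the network with standard normal weights and biases. Taking $M>0$ adds arbitrary structure whose effect on a preactivation can be a fixed multiple of the noise.

Derivatives are defined everywhere by the chain rule with $\mathrm{ReLU}'(0)=0$, and $J=DF$. The inputs with a given activation pattern form a convex set, on which every layer is affine with this derivative. Hence an increment along a segment is the integral of the derivative. There are at most $(n+1)^{dL}$ patterns. A \emph{pass} is an evaluation of all layers and their derivatives, at one input or for one pattern. It takes $O(n^2)$ operations, where we count exact real arithmetic, square roots and comparisons.

\subsection{Problem Formulation}
The hidden and output reachable sets are $\Y^{[\ell]}=h^{[\ell]}(\X)$ and $\Y=F(\X)$.

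\begin{definition}
An \emph{exact description} of $\Y$ is an identity $\Y=\bigcup_s\{y\in\R^m\mid A_sy\le b_s\}$ with finitely many terms. Its size is the total number of inequalities, and $\mathrm{size}(\Y)$ is the least size of an exact description.
\end{definition}

\begin{problem}\label{p1}
How many polyhedra are needed to represent $\Y^{[\ell]}$?
\end{problem}
\begin{problem}\label{p2}
How large is $\mathrm{size}(\Y)$, and can a description of about that size be computed without enumerating the activation regions?
\end{problem}

\section{Reach Sets of Random ReLU Layers}
We first show that, at scales above $1/n$, the Jacobians are H\"older continuous with exponent $1/2$. A \emph{grid point} is a point of $\X\cap n^{-1}\mathbb Z^d$.

\begin{lemma}\label{lem:reg}
There is a fixed power $K_0\ge(\log n)^2$ of $\log n$ such that w.o.p., for all $\ell,i$ and all $x,x'\in\X$:
\begin{enumerate}
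\item[(a)] $|\nabla\zeta_i^{[\ell]}(x)|\le K_0$, and the $d+1$ singular values of $H^{[\ell]}(x)=[\phi^{[\ell]}(x),D\phi^{[\ell]}(x)]$ lie in $[1/K_0,K_0]$;
\item[(b)] for every $r\ge1/n$, at most $K_0nr$ indices $i$ satisfy $|\zeta_i^{[\ell]}(x)|\le r$;
\item[(c)] $\|D\phi^{[\ell]}(x)-D\phi^{[\ell]}(x')\|\le K_0(|x-x'|+1/n)^{1/2}$;
\item[(d)] $\|J(x)\|\le K_0$ and $\|J(x)-J(x')\|\le K_0(|x-x'|+1/n)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$, allowing the power of $\log n$ to grow. The statements about $\phi^{[0]}$ are clear. Condition on the layers before $\ell$, and write $\phi=\phi^{[\ell-1]}$, $H=H^{[\ell-1]}$.

The matrix $D\phi$ takes polynomially many values. By Gaussian tails and a union bound, w.o.p. $|g_i^\top A|\le(\log n)\|A\|$ whenever $A$ is one of these values or a difference of two. Hence
\begin{equation}\label{eq:grad}
|\nabla\zeta_i(x)|\lesssim1,\qquad|\nabla\zeta_i(x)-\nabla\zeta_i(x')|\lesssim(|x-x'|+1/n)^{1/2}.
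\end{equation}
The same argument for the rows of $V$ gives (d) at the end of the induction.

At a grid point, the $\zeta_i(x)$ are independent with standard deviation $|\phi(x)|\gtrsim1$, so $\Pb(|\zeta_i(x)|\le r)\lesssim r$. Chernoff's bound gives (b) for all grid points and dyadic scales $r\ge1/n$. By \eqref{eq:grad} it extends to all $x$ and $r$.

Row $i$ of $Dh^{[\ell]}$ is $\sqrt{2/n}\,\one\{\zeta_i>0\}\nabla\zeta_i$. A neuron with different states at $x$ and $x'$ has $|\zeta_i(x)|\lesssim|x-x'|$, so by (b) there are $\lesssim n|x-x'|+1$ such neurons. Summing the squared differences of the rows with \eqref{eq:grad} gives (c).

For a grid point and $u\in\R^{d+1}$,
\[
|H^{[\ell]}u|^2=\beta_\ell^2u_1^2+\frac2n\sum_i\one\{g_i\cdot\phi>0\}(g_i\cdot Hu)^2 .
\]
Project $g_i$ onto a plane containing $\phi$ and $Hu$. Its density on the unit disc is bounded below by a constant, so the expectation of each summand lies between two positive constant multiples of $|Hu|^2$. By Bernstein's inequality for subexponential variables, w.o.p. the entries of $H^{[\ell]\top}H^{[\ell]}$ deviate from their means by $\lesssim n^{-1/2}$. This proves the rest of (a) at grid points. By (c) and \eqref{eq:grad}, moving to the nearest grid point changes $H^{[\ell]}$ by $\lesssim n^{-1/2}$.
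\end{proof}

\begin{corollary}\label{cor:cells}
Under (a) and (b), a box in $\X$ with sides $\lesssim1/n$ can be split into $\lesssim1$ polytopes on which all layers are affine. These \emph{cells} have $\lesssim1$ inequalities each, and are found with $\lesssim1$ passes and $\lesssim n^2$ operations.
\end{corollary}
\begin{proof}
Only $\lesssim1$ neurons change state in the box. Splitting layer by layer, as in \cite{xtj}, cuts each current polytope by $\lesssim1$ hyperplanes, hence into $\lesssim1$ parts.
\end{proof}

From now on $K=K_0^6$. The next lemma constructs the cone described in the Introduction.

\begin{lemma}\label{lem:cone}
W.o.p. the following hold for every hidden layer $h=h^{[\ell]}$.
\begin{enumerate}
\item[(a)] If $|x-x'|\le1/K$, then $|h(x)-h(x')|\ge|x-x'|/K$.
\item[(b)] For every $x\in\X$ and dyadic scale $\rho\ge\rho_0$ there is $a\in\R_{\ge0}^n$ with $|a|\le1$ such that $\psi=a\cdot h$ satisfies $\psi(x)=0$, $|\nabla\psi|\le K\sqrt\rho$ on $\X$, and
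\[
\psi(x')\ge K^{-1}\sqrt\rho\,|x-x'|\qquad\text{whenever }K\rho\le|x-x'|\le1/K.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi$ be any of the $\phi^{[j]}$ and let $|x-x'|\le K_0^{-5}$. By Lemma~\ref{lem:reg}(c), the vector $\phi(x')$ is within $|x-x'|/(2K_0)$ of $\phi(x)+D\phi(x)(x'-x)$. Lemma~\ref{lem:reg}(a) then gives
\begin{equation}\label{eq:trans}
\mathrm{dist}\big(\phi(x'),\R\phi(x)\big)\ge|x-x'|/(2K_0).
\end{equation}
This implies (a).

For (b) we may assume $\rho\le K^{-2}$, since otherwise $a=0$ works. Condition on the earlier layers and put $\phi=\phi^{[\ell-1]}$, $r=K_0^2\rho$. For a grid point $x_0$ let
\[
S=\{i\mid-2r\le\zeta_i(x_0)\le-r\}.
\]
Each $i$ belongs to $S$ with probability $\Omega(r/K_0)$. For another grid point $x_1$ within $K_0^{-5}$ of $x_0$, an orthogonal decomposition of $\phi(x_1)$ gives
\[
\zeta_i(x_1)=\alpha\zeta_i(x_0)+\gamma\xi_i,\qquad|\alpha|\le K_0^2,\qquad\gamma\ge|x_1-x_0|/(2K_0).
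\]
Here $\xi_i$ is Gaussian with variance one and mean in $[-M,M]$, and is independent of $\zeta_i(x_0)$. The expected number of $i\in S$ with $\xi_i\ge1$ is $\Omega(K_0n\rho)$. By Chernoff's bound, w.o.p. there are at least $n\rho$ such indices for every $x_0,x_1,\rho$. Also $|S|\le2K_0^3n\rho$ by Lemma~\ref{lem:reg}(b).

Given $x$, take a nearest grid point $x_0$ and set $a=(2K_0^3n\rho)^{-1/2}\one_S$. All neurons of $S$ are inactive at $x$, so $\psi(x)=0$. Moreover $|\nabla\psi|\le2K_0^{5/2}\sqrt\rho$. Given $x'$ in the stated range, take a grid point $x_1$ nearest to it. At least $n\rho$ neurons of $S$ then satisfy
\[
\zeta_i(x')\ge\gamma-2K_0^4\rho-K_0\sqrt d/n\ge|x-x'|/(4K_0).
\]
Hence $\psi(x')\ge\sqrt\rho\,|x-x'|/(4K_0^{5/2})$.
\end{proof}

Let $\mathcal G$ be the event that the conclusions of Lemmas~\ref{lem:reg} and~\ref{lem:cone} hold. Only Lemma~\ref{lem:reg}(d) involves $V$. The hidden layers are called \emph{good} if they satisfy the other conclusions. We can now answer Problem~\ref{p1}.

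\begin{theorem}\label{thm:hidden}
For a Gaussian network, w.o.p. every $\Y^{[\ell]}$ is a union of $\lesssim n^d$ polyhedra, and every representation of it as a union of convex sets has $\gtrsim n^d$ members.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:cells} applied to all dyadic cubes of side $\rho_0$.

For $S\subseteq\{1,\dots,n\}$, let $\X_S$ be the set of inputs at which $h^{[\ell]}$ has support $S$. By Lemma~\ref{lem:cone}(b), no two points of $\X_S$ have distance in $[K\rho_0,1/K]$. Therefore
\begin{equation}\label{eq:supp}
\X_S\text{ is covered by }\lesssim1\text{ closed balls of radius }\lesssim1/n.
\end{equation}
A convex subset of $\Y^{[\ell]}$ lies in the nonnegative orthant, so all points of its relative interior have the same support. By \eqref{eq:supp} and the Lipschitz bound, it is covered by $\lesssim1$ balls of radius $\lesssim1/n$. Being connected, it has diameter $\lesssim1/n$. By Lemma~\ref{lem:cone}(a), applied to a grid in a cube of diameter $1/K$, the set $\Y^{[\ell]}$ contains $\gtrsim n^d$ points whose mutual distances exceed this diameter bound.
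\end{proof}

\section{Reach Set Computation and Verification for Random ReLU Networks}
By Theorem~\ref{thm:hidden}, a faster solution of Problem~\ref{p2} must avoid the hidden reachable sets. Throughout this section
\[
k=m-1,\qquad\kappa=\min(d,m-1),\qquad h=h^{[L]}.
\]

\subsection{Near-Maximizers of One Output}
For a function $f$ on $Z\subseteq\X$, call $z\in Z$ a \emph{$\rho$-candidate} if
\[
f(z')-f(z)\le K^3\rho\,(\rho+|z-z'|)^{1/2}\qquad\text{for all }z'\in Z.
\]
Let $N_\rho(f)$ be the number of dyadic cubes of side $\rho$ that contain a $\rho$-candidate. The next lemma shows that its expectation is $\lesssim1$. The set $\mathcal A$ is included because we shall select $Z$ after looking at a Jacobian.

\begin{lemma}\label{lem:iso}
Fix good hidden layers, a nonempty compact $Z\subseteq\X$ of diameter at most $1/(2K)$, and a map $\Phi:Z\to\X$ with $\frac12|z-z'|\le|\Phi(z)-\Phi(z')|\le2|z-z'|$. Let $q=v\cdot h$, where $v$ is Gaussian with identity covariance. Fix a dyadic scale $\rho\ge\rho_0$, a point $c\in\X$ and a Borel set $\mathcal A\subseteq\R^d$, and let $\mathcal A^+$ be the closed $\sqrt\rho$-neighborhood of $\mathcal A$. Then
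\[
\Ex\big[N_\rho(q\circ\Phi)\,\one\{\nabla q(c)\in\mathcal A\}\big]\lesssim\Pb\big(\nabla q(c)\in\mathcal A^+\big)+n^de^{-K^2/2}.
\]
\end{lemma}
\begin{proof}
For each dyadic cube $Q$ of side $\rho$ meeting $Z$, fix $z_Q\in Q\cap Z$. Let $a_Q,\psi_Q$ be given by Lemma~\ref{lem:cone}(b) at the point $\Phi(z_Q)$. They do not depend on $v$. Define two sets of weight vectors:
\begin{itemize}
\item $\mathcal U_Q$: the cube $Q$ contains a $\rho$-candidate of $q\circ\Phi$, and $\nabla q(c)\in\mathcal A$;
\item $\mathcal W_Q$: all maximizers of $q\circ\Phi$ are within $K^{11}\rho$ of $z_Q$, and $\nabla q(c)\in\mathcal A^+$.
\end{itemize}
We claim that $\mathcal U_Q-a_Q/K\subseteq\mathcal W_Q$. The shift replaces $q$ by $\tilde q=q-\psi_Q/K$, and changes the gradient by at most $\sqrt\rho$. Let $z\in Q$ be a candidate, and let $z'\in Z$ have $s=|z'-z_Q|\ge K^{11}\rho$. Then
\[
\tilde q(\Phi(z'))-\tilde q(\Phi(z))\le K^3\rho\sqrt{2s}+2\sqrt d\,\rho^{3/2}-\frac{s\sqrt\rho}{2K^2}<0,
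\]
because the subtracted term is at least $\frac12K^{7/2}\rho\sqrt s$. This proves the claim.

Let $\bar v=\Ex v$ and $|b|\le1/K$. The density at $v-b$ is $\exp(b\cdot(v-\bar v)-|b|^2/2)$ times the density at $v$. This factor is at least $e^{-2}$ outside an event of probability at most $e^{-K^2/2}$. Hence
\[
\Pb(\mathcal U_Q)\le e^2\,\Pb(\mathcal W_Q)+e^{-K^2/2}.
\]
Each $v$ belongs to $O(K^{11d})$ of the sets $\mathcal W_Q$, and to none unless $\nabla q(c)\in\mathcal A^+$. Summing over $Q$ finishes the proof.
\end{proof}

\subsection{Local Coordinates}
Let $C$ be a dyadic cube with center $c$ and side $R\in[\rho_0,K^{-2}]$. A coordinate $i$ is \emph{free} if $c_i\in[3R,1-3R]$. There are $O(R^{-j})$ cubes of side $R$ with $j$ free coordinates. For a set $I$ of coordinates, let $J_I$ consist of the corresponding columns of $J(c)$, and let $\Delta(J_I)$ be the product of its $k$ largest singular values.

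\begin{definition}
The cube $C$, with set $I$ of free coordinates, is \emph{regular} if $|I|\ge k$ and $\sigma_k(J_I)\ge K^2\sqrt R$. For $k=0$ every cube is regular, and empty products and determinants equal one.
\end{definition}

For a regular cube, choose a $k\times k$ submatrix $B$ of $J_I$ maximizing $|\det B|$. The Cauchy--Binet formula gives the first inequality below with a constant $c_1$, and $\sigma_i(B)\le\sigma_i(J_I)$ then gives the second:
\begin{equation}\label{eq:B}
\Delta(J_I)\le c_1|\det B|,\qquad\|B^{-1}\|\le K^{-3/2}R^{-1/2}.
\end{equation}
Up to the order of the outputs, write $F=(p,q)$, where $p$ consists of the $k$ outputs that index the rows of $B$. Let $E:\R^k\to\R^d$ be the inclusion of the coordinates that index its columns. Put
\[
\tau(x)=B^{-1}(p(x)-p(c)),\qquad A=B^{-1}Dp(c),\qquad C^+=C+E[-2R,2R]^k\subseteq\X.
\]
Then $AE$ is the identity. For $t_0\in R\mathbb Z^k$ let
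\[
T=t_0+[-R/2,R/2]^k,\qquad Z=\{z\in C+E[-R,R]^k\mid A(z-c)=t_0\}.
\]
The pair $(T,Z)$ is a \emph{chart} of $C$ if the convex polytope $Z$ is nonempty. For $k=0$ there is one chart, with $T$ a point and $Z=C$.

Once the position of $B$ in $J(c)$ is fixed, these objects depend only on $p$. So does the next lemma.

\begin{lemma}\label{lem:chart}
Suppose that $Dp$ obeys the bounds of Lemma~\ref{lem:reg}(d) and that $\|B^{-1}\|\le K^{-3/2}R^{-1/2}$.
\begin{enumerate}
\item[(a)] There are $\lesssim1/|\det B|$ charts. They can be listed in $\lesssim1$ operations each.
\item[(b)] For each chart and $(t,z)\in T\times Z$, exactly one point $\Phi(t,z)\in z+E[-R,R]^k$ has $\tau=t$. It can be approximated within $1/n$ by a point of $C^+$ in $O(\log n)$ passes. For $x=\Phi(t,z)$ and $x'=\Phi(t',z')$,
\begin{equation}\label{eq:lip}
|x-x'-(z-z')-E(t-t')|\le o(1)\,|x-x'|.
\end{equation}
\item[(c)] The sets $\Phi(T\times Z)$ cover $C$.
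\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sets $BT$ have disjoint interiors and volume $R^k|\det B|$, and they lie in a ball of radius $O(KR)$. The cubes $T$ that occur are exactly those meeting the convex set $A(C-c)+[-R/2,R/2]^k$. They are therefore found by a search through adjacent cubes, starting from $t_0=0$.

(b) On the box $C^+$ we have $\|D\tau-A\|=O(K^{-1/2})=o(1)$. Hence $u\mapsto u+t-\tau(z+Eu)$ has Lipschitz constant $o(1)$ on $[-R,R]^k$. Its value at $0$ is $t-t_0+o(R)$, so it maps this cube into itself. Its unique fixed point $u$ gives $\Phi(t,z)=z+Eu$, and iteration approximates it. Since $A(z-z')=0$, we have $A(x-x')=u-u'$. This differs from $\tau(x)-\tau(x')=t-t'$ by at most $o(1)|x-x'|$, which is \eqref{eq:lip}.

(c) Given $x\in C$, choose $t_0$ with $\tau(x)\in T$. Then $u=A(x-c)-t_0$ lies in $[-R,R]^k$. Thus $z=x-Eu\in Z$ and $x=\Phi(\tau(x),z)$.
\end{proof}

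Put $f_t(z)=q(\Phi(t,z))$. As $Z$ is connected, the image of a chart is the region between two graphs:
\begin{equation}\label{eq:slab}
F(\Phi(T\times Z))=\{(p(c)+Bt,\,w)\mid t\in T,\ \min_Zf_t\le w\le\max_Zf_t\}.
\end{equation}

\begin{lemma}\label{lem:taylor}
Assume Lemma~\ref{lem:reg}(d), and consider a chart of a regular cube.
\begin{enumerate}
\item[(a)] If $|t-t'|_\infty\le\rho_0$, then
\[
|f_t(z')-f_t(z)-f_{t'}(z')+f_{t'}(z)|=O(K)\,\rho_0(\rho_0+|z-z'|)^{1/2}.
\]
\item[(b)] Let $Q$ be a cube of side $\rho\ge\rho_0$ meeting $Z$. In $O(\log n)$ passes one can compute a point $x_Q\in C^+$ within $O(\rho)$ of every point of $\Phi(t,Q\cap Z)$, and an affine function within $O(K\rho^{3/2})$ of $f_t$ on $Q\cap Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a given $x\in C^+$ put $\mu=\nabla q(x)E\,(Dp(x)E)^{-1}$ and $\Lambda=q-\mu p$. By Cramer's rule and the maximality of $|\det B|$, the entries of $\nabla q(c)EB^{-1}$ lie in $[-1,1]$. Also $\|J(x)-J(c)\|\,\|B^{-1}\|=o(1)$. Hence $\mu$ is defined and $|\mu|=O(1)$. It follows that
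\begin{equation}\label{eq:lag}
\nabla\Lambda(x)E=0,\qquad|\nabla\Lambda(x')-\nabla\Lambda(x)|=O(K)(|x-x'|+1/n)^{1/2},
\end{equation}
and $f_t(z)=\Lambda(\Phi(t,z))+\mu(p(c)+Bt)$.

For (a), take $x=\Phi(t,z)$. The expression is the difference of the increments of $\Lambda$ from $\Phi(t',z')$ to $\Phi(t,z')$ and from $\Phi(t',z)$ to $\Phi(t,z)$. Both segments are parallel to the range of $E$. By \eqref{eq:lip} they have length $O(\rho_0)$ and lie within $O(\rho_0+|z-z'|)$ of $x$. Now apply \eqref{eq:lag}.

For (b), let $x=x_Q$ approximate $\Phi(t,z_Q)$ within $1/n$, for some $z_Q\in Q\cap Z$. Since $\Phi(t,z)-z$ is in the range of $E$, \eqref{eq:lag} gives, for $z\in Q\cap Z$,
\[
f_t(z)=\mu(p(c)+Bt)+\Lambda(x)+\nabla\Lambda(x)(z-x)+O(K\rho^{3/2}).\qedhere
\]
\end{proof}

\subsection{The Image of a Column}
Divide $T$ into $(R/\rho_0)^k$ cubes $T'$ of side $\rho_0$. Each set $\Omega=\Phi(T'\times Z)$ is called a \emph{column}. Let $t$ be the center of $T'$, and let $f$ be $f_t$ or $-f_t$. Define
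\[
\delta(z,z')=K^2\rho_0\min_r\Big(\sqrt r+\frac{|z-z'|_1}{\sqrt r}\Big),
\]
where $r$ runs over the dyadic scales in $[\rho_0,1]$. The minimum lies between $(\rho_0+|z-z'|)^{1/2}$ and a constant multiple of it. It is a positive, increasing, concave function of $|z-z'|_1$, so $\delta$ satisfies the triangle inequality.

Call $z$ \emph{undominated} if $f(z')-f(z)\le\delta(z,z')$ for all $z'\in Z$. By Lemma~\ref{lem:taylor}(a), for every $t'\in T'$, the maximizers of $f_{t'}$ are undominated for $f_t$, and its minimizers are undominated for $-f_t$. Algorithm~\ref{alg:search} locates these points.

\begin{algorithm}[ht]
\caption{Search for the Endpoints in a Column}\label{alg:search}
\begin{algorithmic}[1]
\Function{Search}{$f,Z,R$}
\State $\mathcal L\gets$ the dyadic cubes of side $R$ meeting $Z$
\For{$\rho=R,R/2,\dots,\rho_0$}
\State $\eta\gets K^{5/2}\rho^{3/2}$
\State for $Q\in\mathcal L$, compute $x_Q$ and a value $\nu_Q$ within $\eta$ of $\max_{Q\cap Z}f$ by Lemma~\ref{lem:taylor}(b)
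\State $\mathcal L\gets\{Q\in\mathcal L\mid\nu_{Q'}-\nu_Q\le\delta(c_Q,c_{Q'})+4\eta\text{ for all }Q'\in\mathcal L\}$\Comment{$c_Q$ is the center}
\State if $\rho>\rho_0$, replace each cube of $\mathcal L$ by its children meeting $Z$
\EndFor
\State\Return $\mathcal L$ and the points $x_Q$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:column}
Assume Lemma~\ref{lem:reg}(d). At each scale $\rho$, the cubes kept in line 6 cover all undominated points, and there are at most $N_\rho(f)$ of them. From the searches for $f_t$ and $-f_t$ one obtains an exact description of $F(\Omega)$. On $\mathcal G$, its size and the number of passes are $\lesssim W_\Omega$, and the number of operations is $\lesssim n^2W_\Omega$, where
\[
W_\Omega=\sum_{\rho=R,R/2,\dots,\rho_0}\big(N_\rho(f_t)+N_\rho(-f_t)\big).
\]
\end{lemma}
\begin{proof}
\emph{The search.} Two points in one cube of side $\rho$ have $\delta\le\eta$. Suppose $z\in Q$ is undominated, and let $z'$ maximize $f$ on $Q'\cap Z$. Then
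\[
\nu_{Q'}-\nu_Q\le\delta(z,z')+2\eta\le\delta(c_Q,c_{Q'})+4\eta,
\]
so $Q$ is kept. The covering statement follows by induction on the scale.

Conversely, let $Q$ be kept and let $z$ maximize $f$ on $Q\cap Z$. As in Ekeland's principle \cite{ekeland}, choose $z'$ maximizing $f-\delta(z,\cdot)$ on $Z$. By the triangle inequality $z'$ is undominated, so it lies in some $Q'\in\mathcal L$. Since $Q$ is kept, $f(z')-f(z)\le\delta(z,z')+8\eta$. By the choice of $z'$, this inequality holds with any point of $Z$ in place of $z'$. Thus $z$ is a $\rho$-candidate.

\emph{The description.} Fix $z_0\in Z$ and a point $x_0\in C^+$ within $1/n$ of $\Phi(t,z_0)$. Form the boxes $\X\cap(x+[-K\rho_0,K\rho_0]^d)$ for $x=x_0$ and for the points $x_Q$ returned by the two searches. By \eqref{eq:lip}, for each $t'\in T'$ the box at $x_0$ contains $\Phi(t',z_0)$, and the other boxes cover the points $\Phi(t',z)$ at which $f_{t'}$ is maximal or minimal.

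Split the boxes into cells as in Corollary~\ref{cor:cells}, and intersect each cell with
\[
\Omega=\{x\in Z+E[-R,R]^k\mid\tau(x)\in T'\}.
\]
This adds $O(1)$ linear inequalities, as $\tau$ is affine on a cell. For every ordered pair $(P,P')$ of the resulting polytopes with at least one member from the box at $x_0$, output
\begin{equation}\label{eq:fill}
\{(y,w)\mid\exists x\in P,\ x'\in P':\ p(x)=p(x')=y,\ q(x)\le w\le q(x')\}.
\end{equation}
By \eqref{eq:slab} this polyhedron lies in $F(\Omega)$. For each $t'\in T'$, these polyhedra cover the intervals from $\min f_{t'}$ to $f_{t'}(z_0)$ and from $f_{t'}(z_0)$ to $\max f_{t'}$. Their union is therefore $F(\Omega)$.

\emph{The cost.} The searches examine $O(W_\Omega)$ cubes. On $\mathcal G$ each box has $\lesssim1$ cells, so there are $\lesssim W_\Omega$ pairs. Eliminating the $2d$ variables in \eqref{eq:fill} by the Fourier--Motzkin method leaves $\lesssim1$ inequalities. Line 6 needs no comparison of all pairs. For fixed $r$ and a fixed orthant of $c_{Q'}-c_Q$, the quantity to be maximized is a function of $Q'$ plus a function of $Q$. Orthant maximum queries take polylogarithmic time after preprocessing in polylogarithmic time per point \cite{gbt}. Hence line 6 costs $\lesssim|\mathcal L|$ operations.
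\end{proof}

\subsection{The Output Reachable Set}
Algorithm~\ref{alg:reach} subdivides the input set until each cube is regular or has side $\rho_0$.

\begin{algorithm}[ht]
\caption{Output Reach Set Computation}\label{alg:reach}
\begin{algorithmic}[1]
\Function{Reach}{$F$}
\State put in a queue all dyadic cubes of the largest side $R_0\le K^{-2}$
\While{the queue is nonempty}
\State remove a cube $C$
\If{$C$ is regular}
\State output $F(\Omega)$ for every column of every chart of $C$, by Lemma~\ref{lem:column}
\ElsIf{$C$ has side $\rho_0$}
\State output $F(P)$ for every cell $P$ of $C$
\Else
\State put the children of $C$ in the queue
\EndIf
\EndWhile
\EndFunction
\end{algorithmic}
\end{algorithm}

The cost depends on how often the Jacobian is close to having rank below $k$.

\begin{lemma}\label{lem:rank}
Fix good hidden layers, a point $c$, and a set $I$ of $j\ge k\ge1$ coordinates. For $0<s\le3K$,
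\[
\Ex\left[\frac{\one\{\|J_I\|\le2K,\ \sigma_k(J_I)\le s\}}{\Delta(J_I)}\right]\lesssim s^{2(j-k)}.
\]
The same bound holds without the denominator.
\end{lemma}
\begin{proof}
The rows of $J_I$ are independent Gaussian vectors whose covariance matrices have all eigenvalues at least $K^{-2}$. Thus $J_I$ has density $\lesssim1$, and it suffices to bound the Lebesgue integral. For real $a\times b$ matrices with $a\ge b$, Lebesgue measure induces on the singular values a constant multiple of the density $\prod_i\sigma_i^{a-b}\prod_{i<i'}(\sigma_i^2-\sigma_{i'}^2)$ \cite{er}.

If $j=k$, the first product cancels $\Delta$ and the integral is $\lesssim1$. If $j\ge m$, use $\prod_{i\le k}(\sigma_i^2-\sigma_m^2)\le\Delta^2$. The integrand is then $\lesssim\sigma_k^{j-m+1}\sigma_m^{j-m}$. Integration over $\sigma_m\le\sigma_k\le s$ gives $\lesssim s^{2(j-k)+1}\lesssim s^{2(j-k)}$. The last statement follows from $\Delta\le(2K)^k$.
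\end{proof}

The next theorem is the main result.

\begin{theorem}\label{thm:upper}
For a Gaussian network, Algorithm~\ref{alg:reach} w.o.p. returns an exact description of $\Y$. With probability $1-o(1)$, this description has size $\lesssim n^\kappa$ and is found in $\lesssim n^\kappa$ passes and $\lesssim n^{\kappa+2}$ operations, where $\kappa=\min(d,m-1)$. Moreover, $\Ex\,\mathrm{size}(\Y)\lesssim n^\kappa$.
\end{theorem}
\begin{proof}
The cubes that are not subdivided cover $\X$. Each regular one is covered by its columns, and these lie in $\X$. So the output is exactly $\Y$ whenever Lemma~\ref{lem:reg}(d) holds.

Let $W$ be the number of cubes visited plus the sum of $W_\Omega$ over all columns. We prove
\begin{equation}\label{eq:W}
\Ex[W\one_{\mathcal G}]\lesssim n^\kappa.
\end{equation}
Markov's inequality, Lemma~\ref{lem:column} and Corollary~\ref{cor:cells} then give the bounds in probability. The bound in expectation follows too, because $\mathrm{size}(\Y)\le n^{O(1)}$ always.

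If $k>d$, no cube is regular and $W=O(n^d)$. Assume $k\le d$, and condition on good hidden layers.

\emph{Cubes that are not regular.} Among the cubes of side $R$, there are $O(R^{-k})$ with fewer than $k$ free coordinates. There are $O(R^{-j})$ with $j\ge k$ free coordinates. By Lemma~\ref{lem:rank}, the probability that $\mathcal G$ holds and a given one of these is not regular is $\lesssim R^{j-k}$. Summing over $j$ and $R\ge\rho_0$ shows that the visited cubes contribute $\lesssim n^k$ to \eqref{eq:W}.

\emph{Regular cubes.} Fix a cube $C$ with side $R$, center $c$ and free set $I$, where $|I|\ge k$. Fix one of the $O(1)$ positions of $B$ in $J_I$. Let $\mathcal E$ be the event that $\mathcal G$ holds and the algorithm processes $C$ as a regular cube with this position. If $R<R_0$, let $I'\subseteq I$ be the free set of the parent of $C$, and put $j=|I'|$. On $\mathcal E$,
\begin{equation}\label{eq:sel}
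\|J(c)\|\le K,\quad\sigma_k(J_I)\ge K^2\sqrt R,\quad\Delta(J_I)\le c_1|\det B|,\quad\sigma_k(J_{I'})\le2K^2\sqrt R.
\end{equation}
Conditions on $\sigma_k$ are omitted if $k=0$. The last condition is included only if $R<R_0$ and $j\ge k$. It holds because the parent is not regular and $J$ changes by $O(K\sqrt R)$ between the two centers.

Condition further on the rows of $V$ that define $p$. If the hypotheses of Lemma~\ref{lem:chart} fail, then $\mathcal E$ is impossible. Otherwise the charts, the columns and the maps $\Phi(t,\cdot)$ are now fixed. There are $\lesssim(Rn)^k/|\det B|$ columns, which is $n^{O(1)}$ by the bound on $\|B^{-1}\|$. The row defining $q$ is still Gaussian, and \eqref{eq:sel} has the form $\nabla q(c)\in\mathcal A$.

Changing $\nabla q(c)$ by at most $\sqrt R$ moves each singular value by at most $\sqrt R$. Hence, for $\rho\le R$, the event $\nabla q(c)\in\mathcal A^+$ implies $\Delta(J_I)\le2^kc_1|\det B|$. It also implies
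\[
\mathcal E^+=\{\|J(c)\|\le2K,\ \sigma_k(J_{I'})\le3K^2\sqrt R\},
\]
with the same convention for the last condition. By \eqref{eq:lip} and $\mathrm{diam}\,Z=O(K^{-2})$, Lemma~\ref{lem:iso} applies to every column, every $\rho$ and both signs. Summing these bounds and averaging over $p$ gives, up to a negligible term,
\begin{equation}\label{eq:cube}
\Ex\Big[\one_{\mathcal E}\sum_{\Omega\text{ of }C}W_\Omega\Big]\lesssim(Rn)^k\,\Ex\Big[\frac{\one_{\mathcal E^+}}{\Delta(J_I)}\Big].
\end{equation}
The last expectation is always $\lesssim1$, by Lemma~\ref{lem:rank} with $s=2K$, or trivially if $k=0$. We sum \eqref{eq:cube} over the cubes of side $R$ in three cases.
\begin{itemize}
\item \emph{Case 1: $R=R_0$.} There are $\lesssim1$ cubes, and the total is $\lesssim n^k$.
\item \emph{Case 2: $R<R_0$ and $j<k$.} There are $O(R^{-j})$ cubes, and the total is $\lesssim R^{-j}(Rn)^k\le n^k$.
\item \emph{Case 3: $R<R_0$ and $j\ge k$.} Since $\Delta(J_I)\ge\Delta(J_{I'})$, Lemma~\ref{lem:rank} bounds the expectation by $\lesssim R^{j-k}$. The total is $\lesssim R^{-j}(Rn)^kR^{j-k}=n^k$.
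\end{itemize}
There are $O(\log n)$ values of $R$, so \eqref{eq:W} follows.
\end{proof}

The exponent of the size cannot be improved.

\begin{theorem}\label{thm:lower}
For a Gaussian network, $\mathrm{size}(\Y)\gtrsim n^\kappa$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
We may assume $\kappa\ge1$ and work on $\mathcal G$. A \emph{flat} will mean an affine subspace of $\R^m$ of dimension $\kappa$. An exact description of size $s$ gives at most $s$ flats covering $\partial\Y$. If $\kappa=m-1$, take the hyperplanes of its inequalities. If $\kappa=d<m-1$, take one flat containing each of its polyhedra.

\emph{One flat contains little of the boundary.} Divide $\X$ into finitely many polytopes on which $h$ is affine, and let $G,G'$ range over their faces, including the polytopes themselves. The sets $F(G)$ of dimension at most $\kappa$ cover $\partial\Y$. Indeed, if a polytope has an $m$-dimensional image, each boundary point of that image comes from a face mapped into a supporting hyperplane.

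Given the hidden layers, $V$ has a density. So almost surely it maps each of the finitely many spaces $U=\mathrm{aff}(h(G)\cup h(G'))$ onto a space of dimension $\min(m,\dim U)$. If $F(G)$ and $F(G')$ span the same flat, then $\dim U=\kappa$, because $\kappa<m$. Hence $h(G)$ and $h(G')$ have the same affine hull. As $h\ge0$, it follows that $h$ has the same support on the relative interiors of $G$ and $G'$.

By \eqref{eq:supp}, the sets $F(G)$ spanning a given flat are together covered by $\lesssim1$ balls of radius $\lesssim1/n$. The other sets $F(G)$ of dimension at most $\kappa$ meet this flat in null sets. Thus its intersection with $\partial\Y$ has $\kappa$-dimensional volume $\lesssim n^{-\kappa}$.

\emph{The boundary is large.} Let $\pi$ project onto the first $\kappa$ outputs. Since $\Y$ is compact and $\kappa<m$, we have $\pi(\partial\Y)=\pi(\Y)$. Given good hidden layers, the leading $\kappa\times\kappa$ block of $J$ at the center of $\X$ has density $\lesssim1$, and on $\mathcal G$ its norm is at most $K$. So, for a suitable power $K_1$ of $\log n$, its least singular value is at least $1/K_1$ with probability $1-o(1)$.

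Vary the first $\kappa$ inputs in a ball of radius $r=(KK_1)^{-3}$. By Lemma~\ref{lem:reg}(d), the block changes by at most $1/(2K_1)$. The contraction principle shows that $\pi(\Y)$ contains a ball of radius $r/(2K_1)$, which has volume $\gtrsim1$. Projection does not increase volume, so $sn^{-\kappa}\gtrsim1$.
\end{proof}

We now return to the input sets and safety specifications of \cite{xtj}.

\begin{corollary}\label{cor:ver}
The bounds of Theorem~\ref{thm:upper} hold for any fixed finite union of bounded polytopes in $\R^d$ as the input set. With probability $1-o(1)$, the computed description decides $\Y\subseteq\mathcal S$ in $\lesssim n^\kappa(s+1)^{O(m)}$ further operations, simultaneously for all unions of polyhedra $\mathcal S$ given by $s$ inequalities.
\end{corollary}
\begin{proof}
Triangulate the polytopes. In a simplex of dimension $j\ge1$, every point has a barycentric coordinate at least $1/(j+1)$. A grid box of side $1/(j(j+1))$ in the other $j$ coordinates contains the point and lies in the simplex. Thus the input set is a fixed finite union of parallelotopes and points.

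On a parallelotope, replace $\phi^{[0]}$ by $x\mapsto(a+Ux,1)$ on $[0,1]^j$, with $U$ injective. The proofs used only that $D\phi^{[0]}$ is constant and that the singular values of $H^{[0]}$ are bounded above and away from zero. Both facts remain true.

Finally, each output polyhedron has $\lesssim1$ inequalities. Its containment in $\mathcal S$ is decided by listing the faces of the arrangement in $\R^m$ formed by its hyperplanes and those of $\mathcal S$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Exact Reachable Sets of Gaussian Networks, up to Logarithmic Factors}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Polyhedra for a hidden layer & Inequalities for the output & Passes of Algorithm~\ref{alg:reach}\\
\hline
$n^d$ (tight) & $n^{\min(d,m-1)}$ (tight) & at most $n^{\min(d,m-1)}$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the bounds. Three remarks describe their scope.
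\begin{enumerate}
\item[(1)] Algorithm~\ref{alg:reach} is exact for every network that satisfies Lemma~\ref{lem:reg}(d), random or not, but it does not check this condition. Its answer may be wrong on a set of Gaussian networks of negligible probability. For an individual network it is a formal certificate only together with a proof of that condition.
\item[(2)] The powers of $\log n$ grow with $d$, $m$ and $L$ and have not been optimized. The results are asymptotic and make no claim about small widths.
\item[(3)] Theorem~\ref{thm:upper} bounds both the number of polyhedra and the number of inequalities. Theorem~\ref{thm:lower} concerns inequalities, and does not exclude a description by fewer polyhedra with many facets each.
\end{enumerate}

\section{A Worst-Case Example}
A small output dimension alone does not make the reachable set simple. For an integer $s\ge1$, consider the map on $[0,1]^d$ given by
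\[
F(x)=\Big(\sum_{j=1}^d(s+1)^{j-1}sx_j,\ \ \sum_{j=1}^d\mathrm{dist}(sx_j,\mathbb Z)\Big).
\]
It is computed by one hidden layer with the $n=2sd$ neurons $\mathrm{ReLU}(x_j-i/(2s))$, $0\le i<2s$. The second output vanishes exactly when all $sx_j$ are integers. Hence $\Y$ meets the horizontal axis in exactly the points $0,1,\dots,(s+1)^d-1$. A convex subset of $\Y$ contains at most one of them, so $\Y$ needs more than $(n/2d)^d$ polyhedra. For a Gaussian network of the same shape, Theorem~\ref{thm:upper} gives $n(\log n)^{O(1)}$ polyhedra.

\section{Conclusions and Future Remark}
For wide Gaussian ReLU networks, merging polyhedra in the hidden layers saves at most logarithmic factors. The output reachable set nevertheless has an exact description of size $n^{\min(d,m-1)+o(1)}$. This size is optimal, and with high probability it is attained in $n^{\min(d,m-1)+o(1)}$ passes. When there are at least as many inputs as outputs, the exponent depends only on the number of outputs.

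Two questions remain open. The first is whether the Jacobian bound, or a substitute for it, can be certified for a given network much faster than by enumerating its regions. The second is whether reachable sets with few outputs remain of polynomial size when the input dimension grows with the width.

\begin{thebibliography}{99}
\bibitem{xtj} W. Xiang, H.-D. Tran, and T. T. Johnson, ``Reachable set computation and safety verification for neural networks with ReLU activations,'' arXiv:1712.08163, 2017.
\bibitem{star} H.-D. Tran et al., ``Star-based reachability analysis of deep neural networks,'' in \emph{Formal Methods}, 2019.
\bibitem{bak} S. Bak, H.-D. Tran, K. Hobbs, and T. T. Johnson, ``Improved geometric path enumeration for verifying ReLU neural networks,'' in \emph{CAV}, 2020.
\bibitem{rpm} J. A. Vincent and M. Schwager, ``Reachable polyhedral marching (RPM): A safety verification algorithm for robotic systems with deep neural network components,'' in \emph{ICRA}, 2021.
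\bibitem{froese} V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, ``Parameterized hardness of zonotope containment and neural network verification,'' in \emph{ICLR}, 2026; arXiv:2509.22849.
\bibitem{solt} M. Soltanalian, ``Random parameter noise does not make exact ReLU verification easy,'' arXiv:2607.14375, 2026.
\bibitem{hr} B. Hanin and D. Rolnick, ``Deep ReLU networks have surprisingly few activation patterns,'' in \emph{NeurIPS}, 2019.
\bibitem{oh} R. \"Ozkan and C. Hirsch, ``Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas,'' arXiv:2609.32695, 2026.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{mo} A. Moitra and R. O'Donnell, ``Pareto optimal solutions for smoothed analysts,'' in \emph{STOC}, 2011.
\bibitem{gl} M. Glisse and S. Lazard, ``An upper bound on the average size of silhouettes,'' \emph{Discrete Comput. Geom.}, vol. 40, 2008.
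\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol. 7, 1987.
\bibitem{gvm} J.-B. Grill, M. Valko, and R. Munos, ``Optimistic optimization of a Brownian,'' in \emph{NeurIPS}, 2018.
\bibitem{yomdin} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol. 264, 1983.
\bibitem{ekeland} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol. 47, 1974.
\bibitem{gbt} H. N. Gabow, J. L. Bentley, and R. E. Tarjan, ``Scaling and related techniques for geometry problems,'' in \emph{STOC}, 1984.
\bibitem{er} A. Edelman and N. R. Rao, ``Random matrix theory,'' \emph{Acta Numerica}, vol. 14, 2005.
\end{thebibliography}
\end{document}
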